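# Rewirable Circuits in Transformers with Feed-Forward Layers of Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Loom attention lets a Transformer choose at every token how its heads are wired to one another. We show that gated feed-forward (FFN) layers can do the same at a far lower cost than was known. Wiring $n$ heads of dimension $d$ to $n$ others directly takes $nD$ hidden units, where $D=nd$. We prove that one layer of $(2+\varepsilon)D$ gated units realizes every real wiring matrix to arbitrary accuracy once $d\ge n^{c(\varepsilon)\log n}$, and that the constant 2 is optimal at every depth. Equivalently, the border rank of $n\times n$ by $n\times d$ matrix multiplication is $(2+o(1))nd$ whenever $n\to\infty$ and $\log d/\log^2n\to\infty$. When each reader selects one writer and $d=n^{\Omega(1)}$, we show that $O(\sqrt{\log n})$ layers of width $O(D)$ suffice, whereas gating whole heads takes $\Theta(\log n)$ layers. We also prove that FFN routing at this width requires $\Omega(\log n/\log d)$ layers, even when interference may cancel.

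## 1 Introduction

The heads of a Transformer form circuits by writing to and reading from the residual stream, through projections that are fixed after training (Elhage et al., 2021). Several architectures make this flow depend on the token. Hyper-Connections (Zhu et al., 2024) and MUDDFormer (Xiao et al., 2025) do so for whole layers. LoomFormer (Xiao et al., 2026) does so for individual heads.

The theoretical case for LoomFormer is that fixed projections make rewiring expensive. Xiao et al. (2026, Theorem 2.4) consider $r$ readers that choose among $w$ writers by switching heads on and off. Without relays or cancellation, each reader needs $\Theta(w)$ heads once $r-1>\sqrt w$.

A Transformer also has FFN layers, which that theorem excludes. Their Appendix A.5 routes head outputs of dimension $d$ through an FFN with $2wrd$ hidden units and leaves lower bounds open. This leaves the main comparison unsettled: what does rewiring cost when a model may use its FFNs, its depth and cancellation?

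The answer depends on the head dimension. All $d$ coordinates of a head follow the same wiring, and an FFN can route mixtures of them. For heads of quasi-polynomial dimension, we show that this lowers the price from $wrd$ to $(1+\varepsilon)(w+r)d$ units (Theorem 2.2). For $w=r=n$, the best bounds on matrix multiplication exponents give $n^{1+o(1)}d$ in this range. We replace the factor $n^{o(1)}$ by the optimal constant.

The result also applies when $d$ is only polynomial in $n$. Used as a switch, it routes $n$ heads in $O(\sqrt{\log n})$ layers of linear width, below the $\log n$ depth of classical switching networks (Theorem 2.4). A lower bound shows that this gain requires both growing head dimension and gates finer than a head (Theorem 2.5).

These are asymptotic statements about representation. The main construction has large constants, and its weights diverge as its error tends to zero. We also give an exact construction with sign gates and small weights, which uses $O(\log n/\log\log n)$ layers.

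## 2 Rewiring Through FFNs

**Writers, readers and wirings.** Writers have outputs $o_1,\dots,o_w\in\mathbb R^d$, stacked as $o\in\mathbb R^{wd}$. Under a wiring matrix $C\in\mathbb R^{w\times r}$, reader $j$ receives $u_j=\sum_i c_{ij}o_i$. Thus $u=(C^\top\otimes I_d)o$.

The *soft wirings* are all $C\in[-1,1]^{w\times r}$. Up to scale, these are the operations of LoomFormer's ports. The *hard wirings* are the maps $u_j=o_{\pi(j)}$ for $\pi:[r]\to[w]$. These are the tasks in the theorem of Xiao et al. Logarithms are to base 2 and matrix norms are operator norms.

**Definition 2.1.** A *gated network* with widths $m_1,\dots,m_L$ has fixed matrices $W_{lt}$ and computes

$$
y_0=o,\qquad y_l=g_l\odot\sum_{t<l}W_{lt}y_t,\qquad u=\sum_{t\le L}W_{L+1,t}\,y_t=:F(g)\,o,
$$

where the gates $g_l\in\mathbb R^{m_l}$ are chosen per token. It *realizes* a set of wirings with error $\eta$ if, for every $C$ in the set, some $g$ satisfies $\|F(g)-C^\top\otimes I_d\|\le\eta$. The widths *suffice* if such a network exists for every $\eta>0$.

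As in the node-gated model, computing the control signal is not charged. A gated unit is a GLU unit with identity activation (Shazeer, 2020). Two SwiGLU units compute it exactly, since $\mathrm{SiLU}(z)-\mathrm{SiLU}(-z)=z$. Gating whole heads is the special case in which groups of $d$ units share a gate.

**The price of soft wiring.** Our main result is the following.

**Theorem 2.2.** *For every $\varepsilon>0$ there is a constant $c$ with the following property. If $n=\min(w,r)\ge2$ and $d\ge n^{c\log n}$, then one layer of at most*

$$(1+\varepsilon)(w+r)\,d$$

*units suffices for all soft wirings. Its gates are linear functions of $C$.*

Let $\underline R(r,w,d)$ be the real border rank of multiplying an $r\times w$ matrix by a $w\times d$ matrix (defined in Section 3.1). Additional layers cannot lower the price.

**Proposition 2.3.** *The least total number of units that suffices for soft wiring, over all depths, is $\underline R(r,w,d)$. One layer attains it.*

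Landsberg and Ottaviani (2015) proved $\underline R(n,n,d)\ge(2n-1)d$ over $\mathbb C$, and hence over $\mathbb R$. So for $w=r=n$ and $d\ge n^{c(\varepsilon)\log n}$, the price satisfies

$$
(2-1/n)\,D\ \le\ \underline R(n,n,d)\ \le\ (2+\varepsilon)\,D. \tag{1}
$$

**The price of hard wiring.** Hard wirings form a finite set, and here depth does help.

**Theorem 2.4.** *Let $w,r\le n$, with $n\ge2$ and $d\ge16$.*

*(i) $O(1+\log n/\sqrt{\log d})$ layers of width at most $8nd$ suffice for all hard wirings.*

*(ii) A network with $O(1+\log n/\log\log d)$ layers of width at most $8nd$ realizes all hard wirings with error zero. Its gates are $\pm1$ and its weight matrices have norm at most $\sqrt{\log d}$.*

The next bound allows arbitrary weights, relays and cancellation, and it tolerates constant error.

**Theorem 2.5.** *Suppose that the gates of layer $l$ are affine functions of $h_l$ control variables; one may always take $h_l=m_l$. If the network realizes all hard wirings with error $\eta<1$, then*

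$$
(1-\eta^2)\,w\ \le\ \prod_{l=1}^L e\Big(1+\frac{h_l}{r}\Big).
$$

Take $w=r=n$ and $d\ge2$. Layers of width $O(D)$ must number $\Omega(\log n/\log d)$. Constant depth at linear width therefore requires $d=n^{\Omega(1)}$, and Theorem 2.2 achieves it at $d=n^{O(\log n)}$.

If only $O(n)$ whole heads are gated per layer, the bound becomes $L=\Omega(\log n)$ for every $d$. This is tight (Appendix A.4). For polynomial $d$, gating neurons thus takes asymptotically fewer layers than gating heads.

**Ordinary FFNs.** The lower bounds also cover networks that are nonlinear in the content. An *ordinary stack* has layers $y_l=\varphi(z_l)$ or $y_l=\varphi(z_l)\odot z'_l$, where $\varphi$ is ReLU, GELU or SiLU. Here $z_l$, $z'_l$ and the output are affine functions of $o$ and of earlier layers. The weights are fixed, and the biases may depend arbitrarily on the wiring.

**Lemma 2.6.** *Suppose that ordinary stacks with widths $m_1,\dots,m_L$ approximate a set of wirings to every accuracy, uniformly over the set and over $o\in[0,1]^{wd}$. Then the widths $2m_1,\dots,2m_L$ suffice for that set in the sense of Definition 2.1.*

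All proofs are in Appendix A.

## 3 Method

### 3.1 From Exponential to Quasi-Polynomial Heads

A *family* is a linear map $T$ from a finite-dimensional parameter space to a space of real matrices. Its *rank* is the least $m$ for which

$$T(f)=W_{\rm out}\,\mathrm{diag}(W_gf)\,W_{\rm in}$$

with a diagonal of size $m$. This is the width of a single gated layer with linear gates. The *border rank* is the least $m$ for which $T$ is a limit of families of rank at most $m$.

Write $T\succeq S$ if $S$ is a limit of families $f\mapsto X\,T(Zf)\,Y$, with $X,Y,Z$ linear maps. The direct sum $T\oplus S$ is block diagonal with independent parameters. The tensor product sends $f\otimes f'$ to $T(f)\otimes S(f')$.

We use the following standard facts (Bürgisser et al., 1997). The relation $\succeq$ is transitive and is preserved by $\oplus$, $\otimes$ and transposition. Border rank is monotone under it. Rank is submultiplicative under $\otimes$.

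Three families occur:

- $\mathsf{Mat}(p,q)$ consists of all $p\times q$ matrices.
- $\mathsf I_d$ consists of the multiples of $I_d$. By definition, $\underline R(p,q,d)$ is the border rank of $\mathsf{Mat}(p,q)\otimes\mathsf I_d$.
- $\mathsf P^+(a,b)$ sends a polynomial $f$ of degree at most $a$ to the $(a+b)\times b$ matrix $(f_{v-u})_{v,u}$. This matrix multiplies polynomials of degree below $b$ by $f$. Its transpose is $\mathsf P^-(a,b)$.

By interpolation, $\mathsf P^\pm(a,b)$ has rank at most $a+b$. Also $\mathsf P^\pm(0,b)=\mathsf I_b$.

The starting point has the right price but needs exponentially wide heads.

**Lemma 3.1 (seed).** *For all integers $p,q,J\ge1$ there is $d_0\le2^{(J+1)pq}$ such that $\mathsf{Mat}(p,q)\otimes\mathsf I_{d_0}$ has rank at most $(1+1/J)(p+q)d_0$.*

We use it only for $p,q=O(\log n)$, and then grow the matrix to size $n$ while nearly preserving the cost per input and output coordinate.

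### 3.2 Construction

**Splitting.** The first operation turns one polynomial product into three independent ones, one of which is transposed.

**Lemma 3.2.** *For $\sigma\in\{+,-\}$, $a\ge0$ and $b,s,B\ge1$,*

$$
\mathsf P^\sigma(a,3b+a)\otimes\mathsf P^+(3s-1,B)\ \succeq\ \big[\mathsf P^\sigma(a,b)\oplus\mathsf P^{-\sigma}(a,b)\oplus\mathsf P^\sigma(a,b)\big]\otimes\mathsf P^+(s-1,B).
$$

The auxiliary factor keeps its length $B$, so a single such factor can serve every round.

**Growing.** The second operation exchanges polynomial degree for additional readers or writers.

**Lemma 3.3.** *Let $k,\Delta\ge1$ be integers with $a+b\le k\Delta$, and write $p^+=p+\lfloor p/k\rfloor$. Then*

$$
\begin{aligned}
\mathsf{Mat}(p,q)\otimes\mathsf P^+(a+\Delta,b)&\ \succeq\ \mathsf{Mat}(p^+,q)\otimes\mathsf P^+(a,b),\\
\mathsf{Mat}(p,q)\otimes\mathsf P^-(a+\Delta,b)&\ \succeq\ \mathsf{Mat}(p,q^+)\otimes\mathsf P^-(a,b).
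\end{aligned}
$$

**Balancing.** Alternating the two operations for $K$ rounds produces a ternary tree. Along a random branch, each round multiplies either the number of readers or the number of writers by about $1+1/k$. Each count grows by about $e^{K/(2k)}$, while the logarithm of their ratio fluctuates by $O(\sqrt K/k)$.

We take $k$ to be a large multiple of $\log n$ and $K\approx2k\ln n$. Almost every leaf then has the desired shape. Each round multiplies the head dimension by a constant, so $\log d=O(\log^2n)$. The rounds are algebraic reductions, and the resulting network still has one layer.

### 3.3 Rewiring Capacity

A LoomFormer block with $n\ge2$ heads and the default $2n$ memory slots performs three contractions between ports and content. Its reads form a soft wiring with $(w,r)=(2n,4n)$. Its two writes each have $(w,r)=(n,2n)$. Computed directly, they take $12nD$ products. Applying Theorem 2.2 to each gives the following.

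**Corollary 3.4.** *For every $\varepsilon>0$ there is $c$ such that, if $d\ge n^{c\log n}$, these contractions can be replaced by three gated FFN layers with at most $(12+\varepsilon)D$ units in total, to any accuracy on bounded inputs.*

The rest of the block is unchanged. Since the ports have $O(n^2)=O(D)$ entries, the replacement has $O(D^2)$ parameters, the same order as a Transformer block.

At $d=n$, Proposition 2.3 instead gives the price $D^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. This is at most $D^{9/8+o(1)}$ (OpenAI, 2026). At that shape, simulating the contractions takes polynomially more than $D$ units if and only if $\omega>2$.

## 4 Connections to Prior Work

Table 1 compares the upper bounds.

**Table 1.** Rewiring $n$ writers to $n$ readers, with $D=nd$.

| Construction | Wirings | Layers | Units per layer | Head dimension |
|---|---|---|---|---|
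| Xiao et al. (2026) | 0/1 patterns | 1 | $2nD$ | any |
| Switching networks | hard | $O(\log n)$ | $O(D)$ | any |
| Rectangular exponents | soft | 1 | $n^{1/(4k)+o(1)}D$ | $n^k$, fixed $k\ge1$ |
| Theorem 2.2 | soft | 1 | $(2+\varepsilon)D$ | $\ge n^{c\log n}$ |
| Theorem 2.4(i) | hard | $O(\sqrt{\log n})$ | $8D$ | $n^{\Omega(1)}$ |
| Theorem 2.4(ii) | hard, sign gates | $O(\log n/\log\log n)$ | $8D$ | $n^{\Omega(1)}$ |

**Matrix multiplication.** Lotti and Romani (1983) showed that the overhead exponent at $d=n^k$ tends to zero as $k$ grows. The bound $1/(4k)$ is due to Uznański (2026), building on OpenAI (2026); see also Amanov et al. (2026). Near-linear and linear rank bounds are known for products with one short side (Coppersmith, 1982; arXiv:2612.07975). Our shape has two equal short sides, which is what forces the factor 2 in (1).

Our proof takes three devices from this literature:

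- The three-block degeneration in Lemma 3.2 is from OpenAI (2026, Lemma 4.2).
- Separating blocks with an auxiliary polynomial product also originates there. See Amanov et al. (2026, Proposition 3.5) and Li (2026).
- The difference encoding in Lemma 3.3 appears in Pass (2026, Theorem 3.1).

Those works bound exponents and can ignore subpolynomial losses. Our contribution is to compose the devices for $\Theta(\log^2n)$ rounds with total loss $1+\varepsilon$. We reuse one auxiliary factor, apply the encoding to the rows and columns of the wiring matrix, and retain almost every branch. Lemma 3.1 is an elementary use of the product rule, in the spirit of interference alignment (Cadambe and Jafar, 2008), and we claim no novelty for it. Proposition 2.3 adapts the local expansion argument of Strassen (1973).

**Switching networks.** Permuting $n$ signals takes $\Theta(n\log n)$ binary switches (Shannon, 1950; Beneš, 1964), and multicast has the same order (Thompson, 1978; Burckel et al., 2014). Theorem 2.4(ii) shows that this cost does not multiply by $d$ when fixed linear mixing is allowed: $o(nd\log n)$ binary gates suffice as $n,d\to\infty$. Its cancellation resembles ergodic interference alignment (Nazer et al., 2012).

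Theorem 2.5 is an algebraic counterpart of the depth–size bound of Pippenger and Yao (1982). Its proof combines the polynomial counting of Rónyai et al. (2001) with the trace argument of Nayak (1999).

## 5 Conclusion

Fixed projections do not by themselves make rewiring expensive. With heads of quasi-polynomial dimension, a single FFN layer of linear width performs arbitrary soft wiring, and for equally many writers and readers its optimal width is asymptotically $2D$. With heads of polynomial dimension, FFNs perform hard wiring in $O(\sqrt{\log n})$ layers, against $\Theta(\log n)$ for head gating.

We have not closed the gap between $\log n/\log d$ and $\log n/\sqrt{\log d}$ for hard wiring. Ruling out constant depth and linear width at $d=n$ would give a superlinear border rank bound for an explicit tensor, whereas the best such bounds that we know of are linear (Lovitz, 2026). Our results also do not show that training finds these constructions, so they are consistent with the empirical gains of LoomFormer.

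## A Theory of FFN Rewiring

### A.1 Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** Let $Y$ be a $p\times q$ matrix of $v=pq$ indeterminates, and let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ in them. Put $\tau=Jv$ and

$$d_0=\dim\mathcal H_\tau=\binom{v+\tau-1}{\tau}\le2^{(J+1)v}.$$

Identify the input with a vector $X\in\mathcal H_\tau^{\,q}$. For a real $p\times q$ matrix $A$, let $\partial_A=\sum_{i,j}A_{ij}\,\partial/\partial Y_{ij}$. Since $\partial_AY=A$, the product rule gives

$$AX=\partial_A(YX)-Y\,\partial_AX. \tag{2}$$

Multiplication by $Y$ is a fixed linear map on coefficients, so only the derivatives need gates.

The space $\mathcal H_j$ has a basis of powers $\ell^j$ of real linear forms, and $\partial_A\ell^j=j\,\ell(A)\,\ell^{j-1}$. Hence applying $\partial_A$ to an element of $\mathcal H_j$ takes $\dim\mathcal H_j$ units, with gates $\ell(A)$. In total, (2) takes $p\dim\mathcal H_{\tau+1}+q\dim\mathcal H_\tau$ units. Finally,

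$$\frac{\dim\mathcal H_{\tau+1}}{\dim\mathcal H_\tau}=\frac{v+\tau}{\tau+1}\le1+\frac1J.\qquad\square$$

**Proof of Lemma 3.2.** *Three blocks.* First let $\sigma=+$. Partition the columns and rows of $\mathsf P^+(a,3b+a)$ into the integer intervals

$$
\begin{aligned}
U_0&=[0,b),&U_1&=[b,2b+a),&U_2&=[2b+a,3b+a),\\
V_0&=[0,b+a),&V_1&=[b+a,2b+a),&V_2&=[2b+a,3b+2a).
\end{aligned}
$$

Entry $(v,u)$ vanishes unless $u\le v\le u+a$. So columns in $U_0$ meet only $V_0$, and columns in $U_2$ meet only $V_2$. Multiply the columns in $U_1$ by $\lambda$ and the rows in $V_1$ by $1/\lambda$. As $\lambda\to0$, only the three diagonal blocks remain.

The outer blocks are $\mathsf P^+(a,b)$. In local coordinates, the middle block has entries $f_{a+v-u}$ for $0\le v<b$ and $0\le u<a+b$. It is therefore $\mathsf P^-(a,b)$ with the coefficients of $f$ reversed.

For $\sigma=-$, transpose this argument. In both cases we obtain a block diagonal family with blocks $T_0(f),T_1(f),T_2(f)$ of the required types. They still share the parameter $f$.

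*Independent parameters.* Tensor this family with $\mathsf P^+(3s-1,B)$. The parameters are now $f^{(0)},\dots,f^{(3s-1)}$. Within block $i$, the sub-block at row $y$ and column $x$ is $T_i(f^{(y-x)})$, read as zero when $y-x\notin[0,3s)$.

For $i=0,1,2$, define

$$\ell_i(\nu)=\sum_{j=1}^{i}\big(\nu-js+\tfrac12\big),\qquad \ell(\nu)=\max_i\ell_i(\nu).$$

The function $\ell_i$ is affine with slope $i$. For an integer $0\le\nu<3s$, the maximum is attained only at $i=\lfloor\nu/s\rfloor$.

Scale $f^{(\nu)}$ by $\lambda^{\ell(\nu)}$. In block $i$, scale column $x$ by $\lambda^{ix}$ and row $y$ by $\lambda^{-\ell_i(y)}$. The sub-block with $y-x=\nu$ is then multiplied by $\lambda^{\ell(\nu)-\ell_i(\nu)}$.

As $\lambda\to0^+$, block $i$ retains exactly the parameters with $is\le\nu<(i+1)s$. After deleting zero rows, it is $T_i\otimes\mathsf P^+(s-1,B)$. The three parameter sets are disjoint, so the sum is direct. $\square$

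**Proof of Lemma 3.3.** The first target family multiplies a $p^+\times q$ polynomial matrix $A(x)$ of degree at most $a$ by a vector $X(x)$ of degree below $b$. The result has degree below $a+b$.

Let $E(x)$ be the block diagonal $p\times p^+$ matrix consisting of $\lfloor p/k\rfloor$ copies of the map

$$(Y_0,\dots,Y_k)\longmapsto\big(Y_i-x^\Delta Y_{i-1}\big)_{i=1}^k$$

and the identity on the remaining coordinates. A vector in the kernel of one block satisfies $Y_i=x^{i\Delta}Y_0$. If its entries have degree below $a+b\le k\Delta$, the case $i=k$ forces $Y_0=0$. Thus $E$ is injective on vectors of degree below $a+b$, and has a fixed real-linear left inverse on their coefficients.

The matrix $EA$ is $p\times q$, has degree at most $a+\Delta$, and is linear in $A$. The source family computes $(EA)X=E(AX)$, and the left inverse recovers $AX$. The second relation follows by transposition. $\square$

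### A.2 Proof of Theorem 2.2

Fix an integer $J\ge2$ and put $\theta=1/J$. Constants in $O_J(\cdot)$ depend only on $J$.

**Lemma A.1.** *For integers $2\le n\le n'\le Jn$, there is $d_1$ with $\log d_1=O_J(\log^2n)$ and*

$$\underline R(n,n',d_1)\le e^{9\theta}(n+n')\,d_1.$$

**Proof.** Put

$$\rho=n'/n,\qquad k=J^3\lceil\log n\rceil,\qquad\mu=1+1/k.$$

If $n\le Jk$, then $nn'\le J^3k^2$ and Lemma 3.1 proves the claim. So assume $n>Jk$.

*Number of rounds.* Let $K\ge1$ be the least integer with $Jk\,\mu^{K/2}\ge e^\theta n$. Since $\mu^k\ge2$, and by minimality of $K$,

$$
K\le2k\lceil\log n\rceil=2\theta^3k^2,\qquad e^\theta n\le Jk\,\mu^{K/2}\le e^{2\theta}n. \tag{3}
$$

*Degrees and lengths.* Set $a_K=0$ and $b_K=k^2$. For $t=K,\dots,1$, define

$$
\Delta_t=\Big\lceil\frac{a_t+b_t}{k}\Big\rceil,\qquad a_{t-1}=a_t+\Delta_t,\qquad b_{t-1}=3b_t+a_{t-1}.
$$

The quantity $\Phi_t=2b_t+a_t$ satisfies $\Phi_{t-1}=3(\Phi_t+\Delta_t)$ and $\Phi_t\ge2k^2$.

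We claim that $a_t\le\Phi_t/k$ for all $t$. This holds for $t=K$. If it holds for $t$, then $a_t+b_t=(\Phi_t+a_t)/2\le\mu\Phi_t/2$, so

$$
\Delta_t\le\frac{\mu\Phi_t}{2k}+1\le\Phi_t\Big(\frac1{2k}+\frac1{k^2}\Big)\le\frac{\Phi_t}{k}. \tag{4}
$$

Hence $a_{t-1}\le2\Phi_t/k\le\Phi_{t-1}/k$, which proves the claim.

Expanding both sides shows that $\big(1+\frac1{2k}+\frac1{k^2}\big)^2\le\mu\big(1+\frac3{k^2}\big)$. So (4) gives

$$\Phi_0\le2k^2\,3^K\mu^{K/2}e^{3K/(2k^2)}.$$

By (3), $3K/(2k^2)+1/k\le4\theta^3\le\theta$. Therefore

$$
a_0+b_0\le\mu\Phi_0/2\le e^\theta k^2\,3^K\mu^{K/2}. \tag{5}
$$

*The starting family.* Let

$$p_0=Jk+k,\qquad q_0=\lceil\rho Jk\rceil+k,\qquad B=J3^K.$$

Then $p_0+q_0\le e^{2\theta}(1+\rho)Jk$. Take $d_0$ from Lemma 3.1 for $(p_0,q_0,J)$, so that $\log d_0=O_J(k^2)$. Define

$$T=\mathsf{Mat}(p_0,q_0)\otimes\mathsf I_{d_0}\otimes\mathsf P^+(a_0,b_0)\otimes\mathsf P^+(3^K-1,B).$$

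By submultiplicativity, (5) and (3),

$$
\begin{aligned}
\operatorname{rank}T&\le e^\theta(p_0+q_0)d_0\cdot(a_0+b_0)\cdot e^\theta B\\
&\le e^{5\theta}(1+\rho)\,Jk\,\mu^{K/2}\cdot3^Kd_0k^2B\\
&\le e^{7\theta}(n+n')\cdot3^Kd_0k^2B.
\end{aligned} \tag{6}
$$

*The rounds.* We show by induction on $t$ that $T\succeq T^{(t)}$, where $T^{(t)}$ is a direct sum of $3^t$ families of the form

$$\mathsf{Mat}(p,q)\otimes\mathsf I_{d_0}\otimes\mathsf P^\sigma(a_t,b_t)\otimes\mathsf P^+(3^{K-t}-1,B).$$

The values of $p,q,\sigma$ depend on the summand, and $T^{(0)}=T$.

In round $t$, apply Lemma 3.2 to each summand of $T^{(t-1)}$ with $(a,b,s)=(a_{t-1},b_t,3^{K-t})$. This creates three children, two with the parent's sign and one with the opposite sign. Then apply Lemma 3.3 to each child with $(a,b,\Delta)=(a_t,b_t,\Delta_t)$. Its hypothesis holds by the definition of $\Delta_t$. A child of sign $+$ replaces $p$ by $p^+$, and a child of sign $-$ replaces $q$ by $q^+$. This gives $T^{(t)}$.

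Since $a_K=0$, each leaf of the tree is a family $\mathsf{Mat}(p,q)\otimes\mathsf I_{d_0k^2B}$.

*Most leaves are large enough.* Let $\sigma_1,\dots,\sigma_K\in\{\pm1\}$ be the signs on the path to a leaf, with $K_+$ positive and $K_-$ negative. Since $p^+-k\ge\mu(p-k)$, the leaf satisfies

$$p\ge Jk\,\mu^{K_+},\qquad q\ge\rho Jk\,\mu^{K_-}.$$

For a uniformly random leaf, the sign flips independently in each round with probability $1/3$. Hence $\mathbb E[\sigma_t\sigma_{t'}]=3^{-|t-t'|}$, and

$$\mathbb E(K_+-K_-)^2\le K\Big(1+2\sum_{j\ge1}3^{-j}\Big)=2K.$$

Call a leaf *good* if $|K_+-K_-|\le2\theta k$. By Markov's inequality and (3), the fraction of other leaves is at most $2K/(4\theta^2k^2)\le\theta$.

A good leaf has $\mu^{K_\pm}\ge\mu^{K/2-\theta k}\ge e^{-\theta}\mu^{K/2}$. By (3), it has $p\ge n$ and $q\ge n'$.

*Assembling the leaves.* Let $G\ge(1-\theta)3^K$ be the number of good leaves. Discard the others, restrict each good leaf to an $n\times n'$ submatrix, and set all these submatrices equal. This gives

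$$T\succeq\mathsf{Mat}(n,n')\otimes\mathsf I_{d_1},\qquad d_1=G\,d_0k^2B.$$

By (6) and $(1-\theta)^{-1}\le e^{2\theta}$, the border rank is at most $e^{9\theta}(n+n')d_1$. Finally, $\log d_1=O_J(K+k^2)=O_J(\log^2n)$. $\square$

**Proof of Theorem 2.2.** It is enough to bound $\underline R(r,w,d)$, because convergence of families is uniform on bounded sets of parameters. By transposition, assume $r=n\le w$.

Choose $c=c(J)$ so that $n^{c\log n}\ge Jd_1$ for all $n,n'$ in Lemma A.1. For $d\ge n^{c\log n}$, use $\lceil d/d_1\rceil$ copies of that construction, padding with zeros. Since $\lceil d/d_1\rceil d_1\le(1+\theta)d$,

$$\underline R(n,n',d)\le e^{10\theta}(n+n')d\qquad\text{for }n\le n'\le Jn.$$

Divide the writers into $N=\lceil w/(Jn)\rceil$ groups whose sizes differ by at most one. Each size lies between $n$ and $Jn$. Wire the groups separately and add their outputs. Since $Nn\le\theta w+n$,

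$$\underline R(r,w,d)\le e^{10\theta}(w+Nn)d\le e^{11\theta}(w+r)d.$$

Take $J$ large enough that $e^{11/J}\le1+\varepsilon$. $\square$

### A.3 Proofs of Proposition 2.3 and Lemma 2.6

Both proofs pass from a small error to a small derivative. We work in the Pfaffian closure of the real field. This structure is o-minimal and defines the exponential and the Gaussian distribution function (Speissegger, 1999). It therefore defines ReLU, SiLU and GELU.

We use three standard facts about such structures (van den Dries, 1998):

- A definable family of nonempty sets has a definable choice function.
- Definable functions are differentiable almost everywhere.
- For each definable family of functions of one variable, there is a number $N_0$ such that every member is continuous and weakly monotone on each piece of a partition of its domain into at most $N_0$ intervals and points.

**Lemma A.2.** *For every definable family of maps $E:[0,1]^N\to\mathbb R^{N'}$ there is a constant $\kappa$ with the following property. Every member with $\sup\|E\|_\infty\le\eta$ has a derivative of norm at most $\kappa\eta$ on a set of positive measure.*

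**Proof.** On each axis-parallel segment, each coordinate of $E$ has at most $N_0$ monotone pieces. The absolute value of its derivative thus integrates to at most $2N_0\eta$. By Fubini's theorem, the sum of the absolute values of all partial derivatives has integral at most $2NN'N_0\eta$ over the cube. It cannot exceed this bound almost everywhere. $\square$

**Proof of Proposition 2.3.** One layer of width $\underline R(r,w,d)$ suffices by the definition of border rank.

Conversely, suppose that some widths with sum $m$ suffice. Let $W$ denote the weights. The condition $\|F_W(g)-C^\top\otimes I_d\|\le\eta$ is semialgebraic in $(W,\eta,C,g)$. So we can choose a solution $g=g(W,\eta,C)$ definably wherever one exists.

Consider the pairs $(W,\eta)$ for which a solution exists for every soft wiring. They include arbitrarily small $\eta$, and the errors

$$E(C)=F_W\big(g(W,\eta,C)\big)-C^\top\otimes I_d$$

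form a definable family. By Lemma A.2, after rescaling the cube, there is a point $C_0$ at which $g$ is differentiable and the derivative of $E$ is $O(\eta)$. The implied constant does not depend on $W$ or $\eta$.

For a single gate $g_i$, the matrix $\partial F_W/\partial g_i$ has rank at most one. It is the column carrying that unit's output to $u$, times the row carrying $o$ to that unit's input. By the chain rule at $C_0$, the family

$$\dot C\longmapsto\sum_{i=1}^m\big\langle\nabla g_i(C_0),\dot C\big\rangle\,\frac{\partial F_W}{\partial g_i}$$

is within $O(\eta)$ of $\dot C\mapsto\dot C^\top\otimes I_d$. It has rank at most $m$. Letting $\eta\to0$ gives $\underline R(r,w,d)\le m$. $\square$

**Proof of Lemma 2.6.** Fix the weights and a wiring. At almost every $o$, all pre-activations and activations are differentiable. There the differential of a layer has the form

$$\mathrm dy_l=g_l\odot\mathrm dz_l+g'_l\odot\mathrm dz'_l,$$

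with the second term absent for an ungated layer. This includes a ReLU whose argument vanishes: its output is then at a minimum and has zero differential.

The Jacobian of the stack is therefore $F(g)$ for a gated network of widths $2m_l$. The matrices of this network depend only on the weights of the stack.

The errors $o\mapsto u(o)-(C^\top\otimes I_d)o$ form a definable family, parametrized by the weights, the biases and $C$. If the error is at most $\eta$, Lemma A.2 gives such a point $o$ with $\|F(g)-C^\top\otimes I_d\|\le\kappa\eta$. The constant $\kappa$ is independent of the parameters. $\square$

**Normalization.** RMSNorm with a positive stabilizing constant is smooth and semialgebraic. Up to its fixed gain, its Jacobian at $x$ has the form $\alpha I-\beta xx^\top$. On a stream of width $O(D)$, two gated layers of width $O(D)$ produce this matrix. LayerNorm only adds fixed affine maps. The depth bound $\Omega(\log n/\log d)$ therefore also holds for such stacks with pre-LN.

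### A.4 Proof of Theorem 2.4

Let $N=2^s$ with $n\le N<2n$. Identify positions with $s$-bit integers, pad the writers with zeros, and extend $\pi$ to a map on all $N$ positions.

**Factoring a wiring.** Beneš (1964) showed that every permutation is a composition of $2s-1$ maps, each changing at most one bit, in the fixed order $1,\dots,s,\dots,1$. We recall the extension to arbitrary maps (Thompson, 1978; Burckel et al., 2014).

Sort the readers so that those with the same writer form a run. This gives $\pi=\alpha\circ\phi\circ\alpha'$, where $\alpha,\alpha'$ are permutations and $\phi$ sends a position to the index of its run. In particular, $|\phi(j)-\phi(j')|\le|j-j'|$.

Let $x_t(j)$ be $j$ with its lowest $t$ bits replaced by those of $\phi(j)$. If $x_t(j)=x_t(j')$, then $|j-j'|<2^t$ and $\phi(j)\equiv\phi(j')\pmod{2^t}$. This forces $\phi(j)=\phi(j')$. So $x_{t+1}(j)$ is a function of $x_t(j)$ that changes at most one fixed bit. Extend this function by the identity to all positions.

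Thus $\pi=\pi_1\circ\dots\circ\pi_{5s-2}$, where $\pi_t$ changes at most one bit, whose position does not depend on $\pi$. Applying the hard wirings $\pi_1,\pi_2,\dots$ in this order delivers $o_{\pi(j)}$ to reader $j$.

For $1\le\beta\le s$, group the factors into runs of at most $\beta$. Each run changes only a fixed set of $\beta$ bits. We obtain $\lceil5s/\beta\rceil$ stages. Each stage consists of $N/b$ independent hard wirings on fixed blocks of size $b=2^\beta$.

For $\beta=1$, a block is computed directly by four gates, each shared by $d$ units. This gives the $O(\log n)$ upper bound for head gating stated after Theorem 2.5.

**Part (i).** Let $c$ be the constant of Theorem 2.2 for $\varepsilon=1$, and set

$$\beta=\max\Big\{1,\ \min\big\{s,\ \big\lfloor\sqrt{(\log d)/c}\big\rfloor\big\}\Big\}.$$

If $\beta>1$, then $d\ge b^{c\log b}$, so each block takes at most $4bd$ units. If $\beta=1$, use the direct construction. Each stage is then one layer of width at most $4Nd\le8nd$. The error of the composition tends to zero with the errors of the stages. The depth is $\lceil5s/\beta\rceil=O(1+\log n/\sqrt{\log d})$.

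**Part (ii).** First consider one block of size $b\ge2$, with wiring $\pi:[b]\to[b]$ and head dimension $2^{b^2}$. Index the coordinates of a head by binary $b\times b$ matrices $\xi$. Let $X_{ij}$ be the permutation matrix that flips bit $\xi_{ij}$, and define

$$Z=\mathrm{diag}_\xi\Big((-1)^{\sum_j\xi_{\pi(j),j}}\Big).$$

Then $ZX_{ij}Z=-X_{ij}$ if $i=\pi(j)$, and $ZX_{ij}Z=X_{ij}$ otherwise. Hence

$$
v_j:=\frac12\Big(\sum_iX_{ij}o_i-Z\sum_iX_{ij}Zo_i\Big)=X_{\pi(j),j}\,o_{\pi(j)}.
$$

Two layers of sign gates compute both terms in parallel, with all gates equal to $+1$ on the first term.

Let $H$ be the normalized Walsh–Hadamard matrix, so that $H^2=I$. Each matrix $HX_{ij}H$ is diagonal with entries $\pm1$. A third layer of sign gates therefore computes

$$H\,\big(HX_{\pi(j),j}H\big)\,Hv_j=X_{\pi(j),j}\,v_j=o_{\pi(j)}.$$

Each layer reads only its predecessor and has at most two units per input coordinate. The block matrix with blocks $X_{ij}$ has norm at most $b$. All other weight matrices, including those that join consecutive stages, have norm at most $\sqrt2$.

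Now take $\beta=\min\{s,\lfloor\frac12\log\log d\rfloor\}\ge1$. Then $b\le\sqrt{\log d}$, so $2^{b^2}\le d$. Pad each head to a multiple of $2^{b^2}$ that is at most $2d$, and treat the pieces in parallel. The width is at most $4Nd\le8nd$, and the depth is $3\lceil5s/\beta\rceil=O(1+\log n/\log\log d)$. $\square$

### A.5 Proof of Theorem 2.5

Keep only the first coordinate of every writer and reader. This gives an $r\times w$ submatrix of $F(g)$ with rows $a_1(g),\dots,a_r(g)$. Define

$$\Psi(g)=a_1(g)\otimes\dots\otimes a_r(g)\in(\mathbb R^w)^{\otimes r}.$$

A path through the network meets at most one unit in each layer. So every entry of $F$ has degree at most one in the control variables of each layer, and $\Psi$ has degree at most $r$ in them. Let $V$ be the span of the vector coefficients of the polynomial $\Psi$. It contains every value of $\Psi$, and counting monomials gives

$$
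\dim V\le\prod_{l=1}^L\binom{h_l+r}{r}\le\prod_{l=1}^L\Big(e\Big(1+\frac{h_l}{r}\Big)\Big)^r. \tag{7}
$$

Let $\mathbf e_1,\dots,\mathbf e_w$ be the standard basis of $\mathbb R^w$. The vectors $\mathbf e_\pi=\mathbf e_{\pi(1)}\otimes\dots\otimes\mathbf e_{\pi(r)}$ form an orthonormal basis of $(\mathbb R^w)^{\otimes r}$.

Suppose $g$ realizes $\pi$ with error $\eta$. Then $\|a_j(g)-\mathbf e_{\pi(j)}\|\le\eta<1$ for every $j$. So $a_j(g)$ is nonzero, and the squared cosine of its angle with $\mathbf e_{\pi(j)}$ is at least $1-\eta^2$. Cosines multiply under tensor products. Since $\Psi(g)\in V$, the orthogonal projection $\Pi$ onto $V$ satisfies $\|\Pi\mathbf e_\pi\|^2\ge(1-\eta^2)^r$.

Summing over all $w^r$ hard wirings gives

$$\dim V=\operatorname{tr}\Pi=\sum_\pi\|\Pi\mathbf e_\pi\|^2\ge\big((1-\eta^2)\,w\big)^r.$$

Combine this with (7) and take $r$-th roots. $\square$
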